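\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Loj}{\L ojasiewicz}

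\begin{document}

\title{Lower Bounds in Expectation for Stochastic Zeroth-order Gradient Descent on \Loj{} Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a \Loj{} function with exponent $\theta\in(\frac12,1)$, Stochastic Zeroth-order Gradient Descent (SZGD) has expected error $O(t^{\frac{1}{1-2\theta}})$ if all iterates stay in the \Loj{} neighborhood of one critical point. We ask which rate survives when the iterates are merely bounded, and we show that none does.

For every $n\ge2$ we give an explicit polynomial of degree six on $\R^n$, with three critical points and $\theta=\frac34$, on which SZGD with $k<n$ directions converges linearly to a global minimizer almost surely. Yet from every starting point above the saddle level,
\[
\E\left[f(\x_t)-f(\x_\infty)\right]\ \ge\ c\,\big(\underbrace{\log\cdots\log}_{n-1}\,t\big)^{-\frac{n-1}{2}} .
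\]
In four variables, polynomials of higher degree force any prescribed number of logarithms. For $C^2$ \Loj{} functions on the plane with any given $\theta\in(\frac12,1)$, the expected error can tend to zero arbitrarily slowly. The same lower bounds hold for randomly initialized gradient descent.
\end{abstract}

\section{Introduction}

Zeroth-order methods replace the gradient by finite differences along random directions. Their output is random, so their guarantees are usually stated in expectation. For nonconvex objectives, the main source of convergence rates is the \Loj{} inequality \cite{loj}. This inequality is local, which costs nothing for a deterministic method: a convergent sequence eventually enters the neighborhood where the inequality holds, and the entrance time is absorbed into a constant \cite{ab}. For a randomized method the entrance time is a random variable, and its tail enters the expected error.

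We study this tail for Stochastic Zeroth-order Gradient Descent (SZGD), the iteration
\begin{align}
\x_{t+1}=\x_t-\eta_t\widehat\nabla f^{\delta_t}_{\V_t}(\x_t),\qquad
\widehat\nabla f^{\delta}_{\V}(\x):=\frac{n}{2\delta k}\sum_{i=1}^k\big(f(\x+\delta\bv_i)-f(\x-\delta\bv_i)\big)\bv_i . \label{eq:szgd}
\end{align}
Here $\delta_t=2^{-t}$, the $\bv_i$ are the columns of $\V$, and the $\V_t$ are independent and uniform on the Stiefel manifold $\St(n,k)$ of orthonormal $k$-frames.

Wang and Feng \cite{wf} consider smooth \Loj{} functions that are bounded below and have isolated critical points. They give polynomial or linear rates for each of the three expectations in
\[
\Err_t:=\min\Big\{\E\big[f(\x_t)-f(\x_\infty)\big],\ \ \E\|\x_t-\x_\infty\|,\ \ \E\sum_{s\ge t}\|\x_{s+1}-\x_s\|^2\Big\}.
\]
They also assume that the whole run stays in the \Loj{} ball of a single critical point (item (v) of their Assumption 1). All critical points in such a ball have the same value, so the run never passes a saddle on its way to a lower critical point. We ask what rate remains when this assumption is weakened to boundedness, as in the deterministic theory.

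\subsubsection*{Lower Bounds for SZGD}

Write $\log_m$ and $\exp_m$ for the $m$-fold iterated logarithm and exponential. The results below hold for every $k<n$, every step size sequence with $0<\eta_-\le\eta_t\le\eta_+<\frac{2k}{Ln}$ (the range used in \cite{wf}), and every starting point with $f(\x_0)>0$. In each case the objective is fixed, the iterates are bounded, and the bound holds for all large $t$.
\begin{itemize}[leftmargin=*]
\item For every $n\ge2$ there is an explicit sextic on $\R^n$ whose critical points are one saddle and two global minimizers. SZGD converges linearly to a global minimizer almost surely, but $\Err_t\ge c(\log_{n-1}t)^{-(n-1)/2}$ (Theorem \ref{thm:sextic}). Here $\theta=\frac34$, so the localized rate for function values is $O(t^{-2})$.
\item For every $m$ there is a polynomial on $\R^4$ with $\Err_t\ge1/\log_mt$ (Theorem \ref{thm:four}).
\item For every $\theta\in(\frac12,1)$ and every sequence $\varepsilon_t\to0$ there is a $C^2$ \Loj{} function on $\R^2$ with exponent $\theta$ and $\Err_t\ge\varepsilon_t$. Again the convergence is almost surely linear (Theorem \ref{thm:slow}).
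\end{itemize}

\subsubsection*{Lower Bounds for Gradient Descent}

The same bounds hold for Gradient Descent (GD) with a Gaussian starting point (Corollary \ref{cor:gd}). From a fixed starting point the two methods differ. On the sextic, GD converges linearly from almost every point. SZGD started at the same point is carried by its own randomness to the places where GD is slow.

\begin{remark}[Summary of contributions]
All three bounds come from one reduction (Theorem \ref{thm:main}). Near a suitable saddle with vanishing Hessian, the direction $\x_t/\|\x_t\|$ follows a gradient flow on the sphere, with clock $\log t$. On this clock the noise of SZGD decays exponentially, and we show that its whole effect is a random diffeomorphism of the initial direction. The flow on the sphere can itself pass a chain of degenerate saddles, each of which exponentiates the time spent at the previous one.
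\end{remark}

\section{Related Works}

The estimator in (\ref{eq:szgd}) was studied by Feng and Wang \cite{fw}. Kozak et al.\ \cite{kozak} analyzed descent along orthogonal random directions for convex and Polyak--\Loj{} objectives. For stochastic gradient methods, Tadi\'c \cite{tadic} obtained almost sure rates from the \Loj{} inequality, and Weissmann et al.\ \cite{weissmann} obtained rates under global or local gradient domination. Our results are consistent with these works and with \cite{wf}. They show that pathwise or localized rates need not have a global counterpart in expectation.

Almost sure avoidance of strict saddles goes back to Pemantle \cite{pemantle} for noisy methods; see Lee et al.\ \cite{lee} for GD. Several causes of slow convergence are known. They include barriers between local minima \cite{azizian}, saddles of high order \cite{furman}, and adversarially scheduled noise, which makes the last iterate of AdaGrad arbitrarily slow \cite{ou}. Our sextic has no spurious minimum and one saddle of order four, and function values are exact.

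Several ideas in the proofs are borrowed. Thom observed that the gradient flow of a homogeneous function projects to a gradient flow on the sphere; see \cite[Section 2]{kmp}, and \cite{ch} for the exact rates of single trajectories. Shadowing of a stochastic approximation by an exact orbit, when the noise decays faster than the flow expands, is due to Bena\"im and Hirsch; see \cite[Section 8]{benaim}. We need more, namely that the shadowing orbit depends diffeomorphically on the starting point. Proving density bounds by steering a chain is standard \cite[Chapter 7]{mt}. Iterated exponentials from chains of semi-hyperbolic saddles are familiar from Dulac's problem \cite{ily}. The spherical flow of our sextic is a selection equation of population genetics \cite{hs}.

The closest earlier result is that of Du et al.\ \cite{du}, with a planar version by Zuo \cite{zuo}. They build piecewise-defined functions on which randomly initialized GD passes $d$ strict saddles and needs $e^{\Omega(d)}$ steps. We use their idea that waiting at one saddle shrinks the coordinate needed to leave the next. In their construction each saddle multiplies the waiting time by a constant, and the bound concerns the dependence on $d$. Our bounds concern the rate in $t$ on one fixed function, are of tower type even for polynomials, and hold despite noise of the same order as the gradient.

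\section{Preliminaries}

\subsection{Gradient Estimation}

A function is $L$-smooth if its gradient is $L$-Lipschitz. For such a function, $\widehat\nabla f^\delta_\V(\x)$ lies in the column space of $\V$, and
\begin{align}
\widehat\nabla f^\delta_\V(\x)=\tfrac nk\V\V^\top\nabla f(\x)+O(\delta),\qquad \E[\V\V^\top]=\tfrac kn\I, \label{eq:est}
\end{align}
with an error term uniform in $\x$ and $\V$. The next two facts are specific to $k<n$.

\begin{proposition}\label{prop:frames}
Let $k<n$.
\begin{enumerate}[label=(\roman*)]
\item For all $\x$ and $\delta>0$ there is $\V\in\St(n,k)$ with $\widehat\nabla f^\delta_\V(\x)=0$.
\item For every $\g\in\R^n$ and unit vector $\bv$ there is $\V\in\St(n,k)$ with $\V\V^\top\g=\langle\bv,\g\rangle\bv$. As $\bv$ varies, these vectors fill the sphere with diameter $[0,\g]$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $\bv\mapsto f(\x+\delta\bv)-f(\x-\delta\bv)$ is odd and continuous, so it has a zero on the unit sphere of every subspace of dimension at least two. For (i), choose each $\bv_i$ as such a zero orthogonal to the previous ones. For (ii), take $\bv_1=\bv$ and the other $k-1\le n-2$ columns orthogonal to both $\bv$ and $\g$.
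\end{proof}

\subsection{\Loj{} Functions with a Homogeneous Saddle}

A differentiable $f$ is a \Loj{} function with exponent $\theta$ if every critical point $\x^*$ has a neighborhood on which $|f(\x)-f(\x^*)|^\theta\le C\|\nabla f(\x)\|$. All our examples belong to the following class. Derivatives of functions on $\Sph$ are taken in the round metric.

\begin{assumption}\label{ass}
There are $p>2$, $b>0$ and $F\in C^\infty(\Sph)$ such that:
\begin{enumerate}[label=(\roman*)]
\item $f$ is $L$-smooth, coercive, and $C^\infty$ away from the origin.
\item $f=H+R$, where $H(\x)=\frac1p\|\x\|^pF(\x/\|\x\|)$ and $\|D^jR(\x)\|=O(\|\x\|^{p+1-j})$ as $\x\to0$, for $0\le j\le3$.
\item $f$ has finitely many nonzero critical points. They are nondegenerate, and $f$ is negative at each of them.
\item $F$ has no critical value in $[0,b]$.
\item On a neighborhood of $\{F\ge b\}$ we have $F=e^{pU}$, where $U\in C^\infty(\Sph)$ satisfies $\|\nabla U\|+\|\nabla^2U\|\le\lambda:=\frac1{12}\min\{p-2,3\}$ everywhere.
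\end{enumerate}
\end{assumption}

By (iv), $\nabla H(\omega)=F(\omega)\omega+\frac1p\nabla F(\omega)$ does not vanish on $\Sph$. So $\|\nabla f(\x)\|\ge c\|\x\|^{p-1}$ near the origin, and $f$ is a $C^2$ \Loj{} function with exponent $\theta=1-\frac1p$. In particular $f$ satisfies items (i)--(iv) of Assumption 1 in \cite{wf}.

\begin{definition}
For $\omega\in\Sph$, let $\tau(\omega)\in[0,\infty]$ be the time at which the flow of $-\nabla F$ started at $\omega$ first lies in $\{F\le b\}$. With $\sigma$ the uniform probability measure on $\Sph$, put
\[
\nu(s):=\sigma\{\omega:\ s<\tau(\omega)<\infty\}.
\]
\end{definition}

\subsection{Conventions and Notations}

\begin{itemize}[leftmargin=*]
\item For SZGD we always take $1\le k<n$, a deterministic $\x_0$, and deterministic step sizes with $0<\eta_-\le\eta_t\le\eta_+<\frac{2k}{Ln}$. We write $\bar\eta_t=\frac nk\eta_t$ and $\bP_t=\V_t\V_t^\top$.
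\item $\mathcal F_t$ is generated by $\V_0,\dots,\V_{t-1}$, and $\E_t$ is expectation given $\mathcal F_t$.
\item The letters $c,C$ denote positive deterministic constants, independent of $t$, that may change from line to line. We write $a\asymp a'$ if $ca\le a'\le Ca$. The maps $\log_0$ and $\exp_0$ are the identity.
\end{itemize}

\section{Convergence Analysis for SZGD}

The next theorem reduces the expected error of SZGD to the function $\nu$, which involves only an ordinary differential equation.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the SZGD iterates are bounded and converge almost surely to a critical point $\x_\infty$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $f(\x_0)>0$, there are $c,C>0$ such that for all large $t$,
\[
\Pr\big(f(\x_t)-f(\x_\infty)\ge c\big)\ge c\,\nu(C\log t),\qquad \Err_t\ge c\,\nu(C\log t)-C\delta_t^2 .
\]
\item Suppose that $f$ is even, that $\tau<\infty$ almost everywhere, and that all nonzero critical points are global minimizers. Then there is $Q>1$ such that for every $\x_0\ne0$, almost surely, $\x_\infty$ is a global minimizer and $Q^t\|\x_t-\x_\infty\|\to0$.
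\end{enumerate}
\end{theorem}

Section \ref{sec:asymp} proves convergence. Section \ref{sec:reach} shows that SZGD reaches the vicinity of the saddle with a positive density. Section \ref{sec:pass} describes the passage through the saddle and proves the theorem.

\subsection{Asymptotic Convergence}\label{sec:asymp}

We begin with a two-sided form of the descent estimate in \cite{wf}.

\begin{proposition}\label{prop:descent}
Under Assumption \ref{ass}, the steps $\Delta_t=\x_{t+1}-\x_t$ satisfy
\begin{gather}
c\|\Delta_t\|^2-C\delta_t^2\ \le\ f(\x_t)-f(\x_{t+1})\ \le\ C\|\Delta_t\|^2+C\delta_t^2, \label{eq:descent}\\
\E_t\|\Delta_t\|^2\ge c\|\nabla f(\x_t)\|^2-C\delta_t^2. \label{eq:steps}
\end{gather}
The iterates stay in a deterministic bounded set and converge almost surely to a critical point.
\end{proposition}

\begin{proof}
By (\ref{eq:est}), $\Delta_t=-\bar\eta_t\bP_t\nabla f(\x_t)+O(\delta_t)$, which gives (\ref{eq:steps}). Since $\bP_t\Delta_t=\Delta_t$,
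\[
\langle\nabla f(\x_t),\Delta_t\rangle=-\|\Delta_t\|^2/\bar\eta_t+O(\delta_t\|\Delta_t\|).
\]
This differs from $f(\x_{t+1})-f(\x_t)$ by at most $\frac L2\|\Delta_t\|^2$, and $1/\bar\eta_t-L/2\ge c$. Young's inequality gives (\ref{eq:descent}).

By (\ref{eq:descent}) and coercivity, the iterates are bounded and $\sum_t\|\Delta_t\|^2\le C$. By (\ref{eq:steps}), $\nabla f(\x_t)\to0$ almost surely. The limit set of a bounded sequence with vanishing steps is connected. Here it lies in a finite set, so it is a single point.
\end{proof}

\subsection{Reaching the Saddle}\label{sec:reach}

Let $\mathcal R_t$ be the set of values of $\x_t$ over all choices of $\V_0,\dots,\V_{t-1}$. By continuity, $\x_t$ falls with positive probability in any open set that meets $\mathcal R_t$. By Proposition \ref{prop:frames}(i), $\mathcal R_t\subseteq\mathcal R_{t+1}$. Let $\mathcal R$ be the closure of $\bigcup_t\mathcal R_t$.

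We use Nagumo's theorem \cite{nagumo}: a closed set $\mathcal R$ is forward invariant under a Lipschitz vector field $X$ if $\liminf_{s\downarrow0}\mathrm{dist}(\x+sX(\x),\mathcal R)/s=0$ at every $\x\in\mathcal R$.

\begin{lemma}\label{lem:reach}
Under Assumption \ref{ass}, if $f(\x_0)>0$ then $\mathcal R\supseteq\{0<f\le f(\x_0)\}$.
\end{lemma}

\begin{proof}
The function $f$ is coercive and has no positive critical value. So $\{f>0\}$ is diffeomorphic to $\{f=a\}\times(0,\infty)$ for each $a>0$, and each of its components is unbounded. It also contains the complement of a large ball, which is connected because $n\ge2$. Hence every positive level set is connected.

Let $\bar\eta\in(0,2/L)$ be a limit point of $\{\bar\eta_t\}$. Take $\x\in\mathcal R$ with $f(\x)>0$, and put $\g=\nabla f(\x)\neq0$. Choose points of $\mathcal R_t$ tending to $\x$, apply one step with the frame of Proposition \ref{prop:frames}(ii), and let $t\to\infty$ along a subsequence with $\bar\eta_t\to\bar\eta$. This gives
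\begin{align}
\x-\bar\eta\langle\bv,\g\rangle\bv\in\mathcal R\quad\text{for all unit vectors }\bv. \label{eq:moves}
\end{align}
For a unit vector $\bu\perp\g$, the choice $\bv=(\sin s)\g/\|\g\|-(\cos s)\bu$ yields the point $\x+s\bar\eta\|\g\|\bu+O(s^2)$. By Nagumo's theorem, $\mathcal R$ is invariant under all smooth vector fields that are compactly supported in $\{f>0\}$ and tangent to the level sets. So $\mathcal R\cap\{f>0\}$ is a union of level sets.

The set of these levels is closed in $(0,\infty)$ and contains $f(\x_0)$. The points (\ref{eq:moves}) form a connected set containing $\x$ and $\x-\bar\eta\g$, and $f(\x-\bar\eta\g)<f(\x)$. Thus each level in the set is the right endpoint of a nontrivial interval of levels in the set. The set therefore contains $(0,f(\x_0)]$.
\end{proof}

Next we show that two steps near the origin spread the iterate over a ball.

\begin{lemma}\label{lem:spread}
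Under Assumption \ref{ass}, there are $r_1,c_1>0$ and $0<c_0\le C_0$ with the following property. Let $0<r=\|\x'\|\le r_1$ and $\delta_t\le r^2$. Then there is $\w$ with $\|\w\|\le C_0r^{p-1}$ such that, whenever $\|\x-\x'\|\le2C_0r^{p-1}$, the law of $\x_{t+2}$ given $\x_t=\x$ is at least $c_1$ times the uniform law on the ball $B(\x+\w,c_0r^{p-1})$.
\end{lemma}

\begin{proof}
Put $\g=\nabla H(\x'/r)\ne0$, and consider on $\St(n,k)^2$ the smooth map
\[
\Gamma(\V,\V')=-\bar\eta_t\V\V^\top\g-\bar\eta_{t+1}\V'\V'^\top\g .
\]
By Proposition \ref{prop:frames}(ii), its image contains a sum of two spheres, which has nonempty interior. By Sard's theorem, $\Gamma$ is a submersion at some point. By the inverse function theorem, all maps in some $C^1$-neighborhood of $\Gamma$ push the uniform measure to a measure that dominates one fixed multiple of Lebesgue measure on one fixed ball.

The parameters $(\g,\bar\eta_t,\bar\eta_{t+1})$ range over a compact set. So we may take the size of the neighborhood, the radius $c_0$ and the mass $c_1$ to be uniform, and the center of the ball to have norm at most $C_0$. Let $\w$ be $r^{p-1}$ times this center.

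As $r\to0$, all points queried in the two steps lie within $o(r)$ of $\x'$. There $\nabla f=r^{p-1}(\g+o(1))$ and $\nabla^2f=o(1)$. The difference quotient $\frac1{2\delta}(f(\x+\delta\bv)-f(\x-\delta\bv))$ vanishes at $\bv=0$, has $\bv$-gradient $r^{p-1}(\g+o(1))$, and has $\x$-gradient $o(1)$. Hence the map $(\V_t,\V_{t+1})\mapsto(\x_{t+2}-\x)/r^{p-1}$ is within $o(1)$ of $\Gamma$ in $C^1$, uniformly in the parameters.
\end{proof}

\begin{proposition}\label{prop:density}
Let Assumption \ref{ass} hold and $f(\x_0)>0$. For all small $r$ and all $N$ large enough in terms of $r$, the law of $\x_N$ dominates a positive multiple of Lebesgue measure on
\[
\mathcal K=\{\x:\ r/2\le\|\x\|\le r,\ F(\x/\|\x\|)\ge b/2\}.
\]
\end{proposition}

\begin{proof}
For small $r$, the closed $C_0r^{p-1}$-neighborhood $\mathcal K'$ of $\mathcal K$ lies in $\{0<f<f(\x_0)\}$. Put $\epsilon=\frac13c_0(r/2)^{p-1}$ and $t=N-2$. The sets $\mathcal R_t$ increase, so by Lemma \ref{lem:reach} and compactness every point of $\mathcal K'$ is within $\epsilon$ of $\mathcal R_t$ once $N$ is large.

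Given $\x'\in\mathcal K$, take $\w$ from Lemma \ref{lem:spread}. With positive probability $\x_t\in B(\x'-\w,2\epsilon)$. For each such $\x_t$ the lemma applies, and its ball contains $B(\x',\epsilon)$. Finitely many balls $B(\x',\epsilon)$ cover $\mathcal K$.
\end{proof}

\subsection{Passing the Saddle}\label{sec:pass}

The following proposition is the main technical step. It is proved in Section \ref{sec:proof}.

\begin{proposition}\label{prop:track}
Under Assumption \ref{ass}, there are $r_*,C_*>0$ with the following property. Let $0<r\le r_*$ and $\delta_N\le r^p$. There is an event $\mathcal G$ of probability at least $\frac12$, determined by $\V_N,\V_{N+1},\dots$, on which there is a $C^1$ diffeomorphism $\zeta$ of $\Sph$ with $\|\zeta-\mathrm{id}\|_{C^1}\le C_*r^{4\lambda}$ such that, for every $\omega\in\Sph$, the run with $\x_N=r\omega$ satisfies:
\begin{enumerate}[label=(\roman*)]
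\item $\|\x_{N+t}\|\le2r$ whenever $C_*\log(t+2)<\tau(\zeta(\omega))$;
\item if $\tau(\zeta(\omega))<\infty$, then the run does not converge to the origin.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Choose $d>0$ so that every nonzero critical point has norm at least $d$ and value at most $-d$. Fix a small $r\le d/4$ such that $f\ge-d/2$ on $\{\|\x\|\le2r\}$. Fix $N\ge2$ as in Proposition \ref{prop:density}, with $\delta_N\le(r/2)^p$. For $t\ge N$ let
\[
\mathcal B_t=\{\|\x_t\|\le2r,\ \x_s\not\to0\}.
\]
Take a radius $\ell\in[r/2,r]$ and a frame sequence in the event $\mathcal G$ belonging to $\ell$. By Proposition \ref{prop:track}, $\mathcal B_t$ occurs for the run with $\x_N=\ell\omega$ whenever
\[
\omega\in\zeta^{-1}\{C_*\log t<\tau<\infty\}.
\]
Since $r$ is small, this set lies in $\{F\ge b/2\}$ and has measure at least $\frac12\nu(C_*\log t)$. The point $\x_N$ is independent of the later frames. So Proposition \ref{prop:density} and Fubini's theorem give $\Pr(\mathcal B_t)\ge c\,\nu(C_*\log t)$.

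Almost surely on $\mathcal B_t$, both $f(\x_t)-f(\x_\infty)$ and $\|\x_t-\x_\infty\|$ are at least $d/2$. By the right inequality in (\ref{eq:descent}), also $\sum_{s\ge t}\|\Delta_s\|^2\ge c$ there for large $t$. Off $\mathcal B_t$, the left inequality gives $f(\x_t)-f(\x_\infty)\ge-C\delta_t^2$. Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
A fixed nonzero vector almost surely lies outside the column space of $\V_t$. Hence almost surely $\x_t\ne0$ for all $t$. Since $f$ is even, $\widehat\nabla f^\delta_\V(0)=0$. The $\x$-derivative of the estimator tends to zero as $(\x,\delta)\to0$, because $\nabla^2f(0)=0$. So on the event $\{\x_\infty=0\}$ we have $\|\x_{t+1}\|/\|\x_t\|\to1$. On this event, for all large $t$, the radius $r=\|\x_t\|$ is small and $\delta_t\le(r/2)^p$.

At any time with these two properties, apply Lemma \ref{lem:spread} with $\x=\x'=\x_t$. The conditional law of $\x_{t+2}$ dominates $c_1$ times the uniform law on a ball inside $\{r/2\le\|\x\|\le2r\}$. Diffeomorphisms preserve null sets. So by Proposition \ref{prop:track}(ii) and Fubini's theorem, from almost every point of this ball we have $\x_\infty\ne0$ with probability at least $\frac12$. Thus $\Pr(\x_\infty\ne0\mid\mathcal F_t)\ge c_1/2$. By L\'evy's zero--one law, this conditional probability tends to zero almost surely on $\{\x_\infty=0\}$. Hence that event is null.

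Let $f_*=\min f$. On a neighborhood $\mathcal N$ of the minimizers, $f-f_*$ is comparable to $\|\nabla f\|^2$ and to the squared distance to the minimizers. Fix $N$ and put $Y_t=(f(\x_t)-f_*)\mathbf 1\{\x_N,\dots,\x_t\in\mathcal N\}$. By (\ref{eq:descent}) and (\ref{eq:steps}), $\E Y_{t+1}\le(1-c)\E Y_t+C\delta_t^2$. So $\sum_tQ^{2t}\E Y_t<\infty$ for some $Q>1$ independent of $N$, and $Q^{2t}Y_t\to0$ almost surely. Almost every run stays in $\mathcal N$ from some time $N$ on.
\end{proof}

\subsection{Implications on Gradient Descent}

\begin{corollary}\label{cor:gd}
Let Assumption \ref{ass} hold, and let $\x_{t+1}=\x_t-\eta_t\nabla f(\x_t)$ with $0<\eta_-\le\eta_t\le\eta_+<1/L$. If $\x_0$ is standard Gaussian, the bounds of Theorem \ref{thm:main}(a) hold. Under the hypotheses of Theorem \ref{thm:main}(b), the iterates converge linearly to a global minimizer for almost every $\x_0$.
\end{corollary}

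\begin{proof}
The proofs of Propositions \ref{prop:descent} and \ref{prop:track} apply with $k=n$, $\bP_t=\I$ and $\delta_t=0$. The Gaussian density replaces Proposition \ref{prop:density}, with $N=0$, and this gives the first claim.

For the second, Proposition \ref{prop:track}(ii) shows that for each $N$ the points $\x_N\in B(0,r_*)$ leading to $\x_\infty=0$ form a null set. Each GD step is a $C^1$ diffeomorphism, so the corresponding points $\x_0$ form a null set. Linear convergence follows as above.
\end{proof}

\section{Slow \Loj{} Functions}\label{sec:examples}

Up to a small perturbation in Theorem \ref{thm:four}, our objectives have the form
\begin{align}
f(\x)=\tfrac1p\|\x\|^pF(\x/\|\x\|)+\tfrac1{p+2}\|\x\|^{p+2}. \label{eq:form}
\end{align}
The nonzero critical points of (\ref{eq:form}) are the points $r\omega$ with $\nabla F(\omega)=0$ and $F(\omega)=-r^2$, and $f$ is negative there. Such a point is a nondegenerate local minimizer of $f$ if $\omega$ is one of $F$.

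\begin{remark}[Global smoothness]\label{rem:trunc}
These functions grow too fast to be $L$-smooth on all of $\R^n$. We always replace $f$ by $\psi\circ f$, where $\psi$ is smooth, $\psi'>0$, $\psi(s)=s$ for $s\le\Lambda$, and $\psi(s)-\log s$ is constant for large $s$. Here $\Lambda\ge1$ is arbitrary. The new function is $L$-smooth and coercive, with the same critical points. The constant $C$ on the left of (\ref{eq:descent}) can be taken to be $O(\eta_+)$. So, given $\x_0$, for large $\Lambda$ and then small $\eta_+$, no query leaves $\{f\le\Lambda\}$. For small steps the results therefore hold for the unmodified function too.
\end{remark}

\subsection{A Sextic with Three Critical Points}

\begin{theorem}\label{thm:sextic}
Let $n\ge2$, let $\epsilon>0$ be small enough in terms of $n$, and let
\[
f(\x)=\frac14\|\x\|^4-\frac12x_n^4+\frac\epsilon4\sum_{i,j=1}^n\big(\mathbf 1_{|i-j|\ge2}-\min\{i,j\}\big)x_i^2x_j^2+\frac16\|\x\|^6 .
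\]
Then $f$ has \Loj{} exponent $\frac34$, and its critical points are the origin and two nondegenerate global minimizers. From every $\x_0\ne0$, SZGD converges linearly to a global minimizer almost surely. If $f(\x_0)>0$, then for some $c>0$ and all large $t$,
\[
\min\big\{\Err_t,\ \Pr\big(f(\x_t)-\min f\ge c\big)\big\}\ \ge\ c\,(\log_{n-1}t)^{-\frac{n-1}2}.
\]
\end{theorem}

\begin{proof}
The function has the form (\ref{eq:form}) with $p=4$ and $F=\sum_{i,j}a_{ij}u_iu_j$, where $u_i=\omega_i^2$ and
\[
a_{ij}=1+\epsilon\big(\mathbf 1_{|i-j|\ge2}-\min\{i,j\}\big)-2\cdot\mathbf 1_{i=j=n}.
\]

\emph{Assumption \ref{ass}.} Let $\chi$ be a smooth compactly supported function equal to $1$ on $[-2,2]$. The function $\widetilde F=F+2\omega_n^4(1-\chi(\omega_n/\kappa))$ is within $O(\kappa^2+\epsilon)$ of $1$ in $C^2$. Fix a small $\kappa$, put $b=1-\kappa^4$, and then take $\epsilon$ small. Since $\{F\ge b\}\subseteq\{|\omega_n|\le\kappa\}$, item (v) holds with $U=\frac14\log\widetilde F$.

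On $\{F\le b\}$ we have $|\omega_n|\ge\kappa/2$. In that region the only critical points of $1-2\omega_n^4$ are the nondegenerate minimizers $\pm\mathbf e_n$. For small $\epsilon$ the same is true of $F$, and $F(\pm\mathbf e_n)=-1-n\epsilon$. This gives (iii) and (iv).

\emph{The flow.} Along the flow of $-\nabla F$ we have $(\log u_i)'=-8(\sum_ja_{ij}u_j-F)$. Suppose that all $u_i$ are positive. Put $\xi_j=u_j/u_{j+1}$ for $1\le j<n$, and $u_0=0$. In the time variable $s$ equal to $8\epsilon$ times the original one,
\begin{align}
(\log\xi_j)'=u_{j-1}-\sum_{l>j}d_{jl}u_l,\qquad 1\le d_{jl}\le D:=1+2/\epsilon. \label{eq:ratios}
\end{align}
Indeed $d_{j,j+2}=2$, $d_{n-1,n}=D$, and the other $d_{jl}$ equal $1$.

\emph{These orbits exit.} We show by induction on $j<n$ that $\xi_j$, and hence $u_j\le\xi_j$, decays exponentially. Suppose this holds for all smaller indices. Then $u_{j-1}$ is integrable, so $\xi_j$ is bounded by (\ref{eq:ratios}). Since $u_j=\xi_ju_{j+1}$ and $\sum_{l\ge j}u_l\to1$, we get $\sum_{l>j}u_l\ge c$ eventually. Now (\ref{eq:ratios}) gives the claim for $j$. Thus $u_n\to1$, and $\tau<\infty$ off the coordinate hyperplanes.

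\emph{Many of them exit late.} Put $K=4D$. Start with $\xi_1\ge X\ge3K$ and with $\xi_j>K$ for all $j$. Let $T_j<\infty$ be the first time at which $\xi_j=K$. As long as $\xi_j,\dots,\xi_{n-1}\ge K$, we have $\sum_{i>l}u_i\le2u_{l+1}$ for $l\ge j$. Then (\ref{eq:ratios}) gives
\begin{align}
\xi_j'\ge-2Du_j,\qquad (\log\xi_l)'\ge u_{l-1}\Big(1-\frac{2D}{\xi_{l-1}\xi_l}\Big)\ge\frac{u_{l-1}}2\quad(l>j). \label{eq:cascade}
\end{align}
So $\xi_j$ is the first of these ratios to reach $K$. Hence $T_1<\dots<T_{n-1}$, and (\ref{eq:cascade}) holds on $[0,T_j]$.

Let $J_j=\frac12\int_0^{T_j}u_j\,ds$. The first inequality in (\ref{eq:cascade}) gives $J_j\ge\xi_j(s)/K-1$ for all $s\le T_j$. The second gives $\xi_{j+1}(T_j)\ge Ke^{J_j}$. Therefore
\[
J_1\ge X/K-1,\qquad J_{j+1}\ge e^{J_j}-1 .
\]
Since $e^J-2\ge e^{J-1}$ for $J\ge2$, we obtain $T_{n-1}\ge J_{n-1}>\exp_{n-2}(X/K-2)$. Up to time $T_{n-1}$ we have $u_n\le1/K\le\epsilon$, so $F\ge1-n\epsilon-2\epsilon^2>b$. Thus $\tau>\exp_{n-2}(X/K-2)$.

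In the chart $(\omega_j/\omega_1)_{j\ge2}$, our starting points form a fixed bounded set of positive measure dilated by $X^{-1/2}$. Their measure is at least $cX^{-(n-1)/2}$. Hence $\nu(s)\ge c(\log_{n-2}s)^{-(n-1)/2}$ for large $s$, and both parts of Theorem \ref{thm:main} apply.
\end{proof}

\begin{remark}
On this sextic, a single run needs at least $\exp_{n-1}(c\,\alpha^{-2/(n-1)})$ iterations to reach a fixed small accuracy with probability $1-\alpha$, as $\alpha\to0$. By almost sure convergence, the best of $O(\log\frac1\alpha)$ independent runs of a fixed length does the same.
\end{remark}

\subsection{Towers of Any Height in Four Variables}

\begin{theorem}\label{thm:four}
For every $m\ge2$ there is a coercive polynomial on $\R^4$ with finitely many critical points such that, whenever $f(\x_0)>0$, SZGD satisfies $\Err_t\ge c(\log_mt)^{-4}\ge1/\log_{m-1}t$ for all large $t$.
\end{theorem}

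\begin{proof}
We build a flow that moves along a great circle and stalls $m$ times. At each stall, one transversal coordinate sets the waiting time while the other contracts. The two exchange roles at the next stall.

Write $\omega=(\sqrt{1-W}\cos\phi,\sqrt{1-W}\sin\phi,w_0,w_1)$ with $W=w_0^2+w_1^2$. Put $M=4(m+1)$ and
\begin{gather*}
A(\phi)=\int_0^\phi\sin^2(Ms)\sin(2s)\,ds,\qquad B_i(\phi)=1-(-1)^i\cos M\phi-\sin2M\phi,\\
F=F_0+(1-W^2)^{M+1}\big(-A(\phi)+\epsilon B_0(\phi)w_0^2+\epsilon B_1(\phi)w_1^2\big).
\end{gather*}
The constants $F_0$ and $\epsilon\in(0,1]$ are chosen below. The functions $A$ and $B_i$ are trigonometric polynomials in $2\phi$ of degree at most $M+1$, and $(1-W)^je^{2\mathrm{i}j\phi}=(\omega_1+\mathrm{i}\omega_2)^{2j}$. So $F$ is the restriction of an even polynomial. For small $W$, the flow of $-\nabla F$ is
\[
\frac{d\phi}{ds}=(1+O(W))\big(A'-\epsilon B_0'w_0^2-\epsilon B_1'w_1^2\big),\qquad \frac{d\log|w_i|}{ds}=-2\epsilon B_i(\phi)+O(W),
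\]
with error terms uniform in $\epsilon$.

\emph{One stall.} Let $\phi_j=j\pi/M$ for $1\le j\le m$. There $A'$ has a double zero and $B_0'=B_1'=-2M$. Also $B_i(\phi_j)=0$ if $i\equiv j\pmod2$, and $B_i(\phi_j)=2$ otherwise. Let $u=|w_i|$ for $i\equiv j$, let $v$ be the absolute value of the other coordinate, and let $\vartheta=\phi-\phi_j$. Fix a small $\ell<\phi_1/4$, independent of $\epsilon$. In the window $|\vartheta|\le\ell$, while $W$ is small in terms of $\epsilon$,
\[
\vartheta'\asymp\vartheta^2+\epsilon W,\qquad |(\log u)'|\le C(\epsilon|\vartheta|+W),\qquad (\log v)'\le-\epsilon,
\]
with constants independent of $\epsilon$.

Let an orbit enter the window at time $0$ with small positive values $u_*,v_*$. As long as $W$ is small and $u\ge u_*^2$,
\[
\Big|\log\frac u{u_*}\Big|\le C\int_{-\ell}^{\ell}\Big(\frac{\epsilon|\vartheta|}{\vartheta^2+\epsilon u_*^4}+\frac1\epsilon\Big)d\vartheta\le C'\epsilon\log\frac1{u_*}+C_\epsilon .
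\]
Fix $\epsilon$ so that $C'\epsilon\le\frac14$. For small $u_*,v_*$, a continuity argument gives $u_*^{3/2}\le u\le u_*^{1/2}$ throughout the window. In particular $\vartheta'\ge cu_*^3$, so the window is crossed in finite time.

On the other hand, $\vartheta'\le C_1(\vartheta^2+u_*+v_*^2e^{-2\epsilon s})$. The negative function $\bar\vartheta(s)=-\ell/(1+3C_1\ell s)$ solves $\bar\vartheta'=3C_1\bar\vartheta^2$. For small $u_*,v_*$ and $s\le cu_*^{-1/2}$, we have $u_*+v_*^2e^{-2\epsilon s}<2\bar\vartheta(s)^2$, and so $\vartheta\le\bar\vartheta$ by comparison. Thus the crossing takes time at least $cu_*^{-1/2}$. At the exit, $u\le u_*^{1/2}$ and $v\le v_*\exp(-cu_*^{-1/2})$.

\emph{All stalls.} Start with $\phi\in[\phi_1/4,\phi_1/2]$ and $0<|w_0|,|w_1|\le\alpha$, where $\alpha$ is small. This set has measure at least $c\alpha^2$. Outside the windows, and up to $\phi_m+2\ell$, we have $\phi'\ge c$, so the $w_i$ change there by bounded factors. Let $X_j$ be the value of $u_*^{-1/2}$ at the $j$-th window. Since $u$ and $v$ exchange roles,
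\[
X_1\ge c\alpha^{-1/2},\qquad X_{j+1}\ge\exp(cX_j).
\]
So the orbit needs time at least $\exp_{m-1}(c\alpha^{-1/2})$ to reach $\phi_m+\ell$, and it reaches $\phi_m+2\ell$ in finite time. The maximum of $W$ along the way tends to zero with $\alpha$.

On the circle $W=0$, $F$ is strictly decreasing for $\phi\in(0,\pi/2)$. By Sard's theorem, choose $F_0$ so that $0$ is a regular value of $F$ and, on this circle, $F(\phi_m+\ell)>0>F(\phi_m+2\ell)$. Choose $0<b<F(\phi_m+\ell)$ so that (iv) holds. Since $F$ decreases along orbits, we obtain $\nu(s)\ge c(\log_{m-1}s)^{-4}$ for large $s$.

\emph{The polynomial.} Let $\widetilde F$ be a smooth positive function equal to $F$ on $\{F\ge b/2\}$. For a large even $p$, the function $H$ is a polynomial and $U=\frac1p\log\widetilde F$ satisfies (v). Put
\[
f(\x)=H(\x)+\tfrac1{p+2}\|\x\|^{p+2}+\|\x\|^p\langle\mathbf a,\x\rangle .
\]
At $\x=r\omega\ne0$, the derivative of $\nabla f$ in $\mathbf a$ is the invertible matrix $r^p(\I+p\,\omega\omega^\top)$. By parametric transversality, all nonzero critical points are nondegenerate for almost every $\mathbf a$. For $\|\mathbf a\|\le1$ they lie in a fixed compact annulus, so they are finitely many. For small $\mathbf a$ they are close to nonzero critical points of (\ref{eq:form}), so their values are negative. Assumption \ref{ass} holds, and Theorem \ref{thm:main}(a) applies.
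\end{proof}

\subsection{No Rate for General \Loj{} Functions}

By Proposition \ref{prop:descent} and bounded convergence, the three expected errors tend to zero. For general \Loj{} functions, nothing more can be said.

\begin{theorem}\label{thm:slow}
Let $\theta\in(\frac12,1)$ and $\varepsilon_t\to0$. There is a coercive, $L$-smooth, $C^2$ \Loj{} function on $\R^2$ with exponent $\theta$ and three critical points, with the following properties. From every $\x_0\ne0$, SZGD converges linearly to a global minimizer almost surely. If $f(\x_0)>0$, then $\Err_t\ge\varepsilon_t$ for all large $t$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon_t\ge1/t$. Choose $t_j\uparrow\infty$ such that $\varepsilon_t\le4^{-j}$ for $t\ge t_{j-1}$. Let $F(\phi)$ be a smooth, even, $\pi$-periodic function of the angle such that:
\begin{itemize}
\item $F(0)=1$, and all derivatives of $F$ vanish at $0$;
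\item $F'<0$ on $(0,\frac\pi2)$, $F(\frac\pi2)=-1$ and $F''(\frac\pi2)>0$;
\item $|F'|<2^{-j}/t_j$ on $[2^{-j},2^{1-j}]$ for all $j\ge1$.
\end{itemize}
To obtain it, take $-F'$ on $(0,1]$ to be a sum of bump functions with rapidly decreasing weights. Define $f$ by (\ref{eq:form}) with $p=\frac1{1-\theta}$.

With $\chi$ as before, let $U=\frac1p\chi(\phi/\kappa)\log F(\phi)$ near $0$, extended by zero and by $\pi$-periodicity. Its $C^2$ norm tends to zero with $\kappa$. So Assumption \ref{ass} holds for small $\kappa$ and $b$ close to $1$. The nonzero critical points are the minimizers $(0,\pm1)$, and $\tau$ is finite except at $\phi=0,\pi$.

For large $j$, an orbit starting in $(0,2^{-j})$ must cross $[2^{-j},2^{1-j}]$ before it exits, so $\tau>t_j$. For $t_{j-1}\le t\le t_j$ this gives $\nu(C\log t)\ge\nu(t)\ge c2^{-j}\ge c\sqrt{\varepsilon_t}$. Theorem \ref{thm:main} finishes the proof.
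\end{proof}

\section{Proof of Proposition \ref{prop:track}}\label{sec:proof}

In this section $r$ is as small as needed. Constants and smallness thresholds do not depend on $r$, $N$, $t$, $\omega$ or the frames. Put $q=p-2$ and $\beta=4\lambda=\min\{q/3,1\}$, and rescale:
\begin{gather*}
\y_t=\x_{N+t}/r,\qquad h_t=r^q\eta_{N+t},\qquad S_t=1+\sum_{s<t}h_s,\\
a_t=S_t^{-1/q},\qquad \gamma_t=h_t/S_t=h_ta_t^q,\qquad \epsilon_t=(ra_t)^\beta .
\end{gather*}
Here $a_t$ will be the size of $\y_t$, and $\gamma_t$ the relative size of a step. Since $h_t\le1$, we have $S_t\le1+t$, $a_{t+1}\asymp a_t$, $\gamma_t\le C\epsilon_t$, and
\begin{align}
\sum_{s\ge t}\gamma_sa_s^\alpha\le C_\alpha a_t^\alpha\qquad(\alpha>0). \label{eq:sum}
\end{align}

All randomness enters through the martingale $\M_t=\sum_{s<t}h_s(\frac nk\bP_{N+s}-\I)$, which does not depend on the starting point. It satisfies $\E\|\M_t\|^2\le Cr^qS_t$. Define
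\[
\mathcal G=\big\{\|\M_t\|\le C_1r^{q/2}S_t^{2/3}\text{ for all }t\big\}.
\]
By Doob's inequality, the bound fails somewhere in the block $2^j\le S_t<2^{j+1}$ with probability at most $CC_1^{-2}2^{-j/3}$. Fix $C_1$ so that $\Pr(\mathcal G)\ge\frac12$. From now on the frames are fixed in $\mathcal G$, so that $\|\M_t\|a_t^q\le C\epsilon_t$.

Let $\widetilde H(\x)=\frac1p\|\x\|^pe^{pU(\x/\|\x\|)}$. For $K\ge2$ let $A_t=\{a_t/K\le\|\y\|\le Ka_t\}$. For a map $e$ on $A_t$ put $|e|_t=\sup_{A_t}(\|e\|/a_t+\|De\|)$. The next lemma removes the noise by a change of variables.

\begin{lemma}\label{lem:average}
Fix $K$. Let $H^\circ$ be $H$ or $\widetilde H$, let $G=\nabla H^\circ$, and let $\varphi_s$ be the flow of $-G$. Run SZGD on $H^\circ+R$, and put $\z_t=\y_t+\M_tG(\y_t)$. There are maps $d_t,j_t,e_t$ such that, whenever $\y_t\in A_t$,
\[
\y_{t+1}=\y_t+d_t(\y_t),\qquad \z_t=\y_t+j_t(\y_t),\qquad \z_{t+1}=\varphi_{h_t}(\z_t)+e_t(\y_t),
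\]
and $|d_t|_t\le C\gamma_t$, $|j_t|_t\le C\epsilon_t$, $|e_t|_t\le C\gamma_t\epsilon_t$. The constant $C$ and the threshold for $r$ depend on $K$.
\end{lemma}

\begin{proof}
By homogeneity, $\|D^iG\|\le Ca_t^{q+1-i}$ for $i\le2$ on a slightly larger annulus. This gives the bound on $j_t=\M_tG$. It also gives
\begin{align}
|G\circ(\mathrm{id}+e)-G|_t\le Ca_t^q|e|_t\quad\text{whenever $|e|_t$ is small}, \label{eq:compose}
\end{align}
and the Euler estimate $|\varphi_{h_t}-\mathrm{id}+h_tG|_t\le C\gamma_t^2$, again on a slightly larger annulus.

The sequence $\y_t$ is SZGD for the function $H^\circ(\y)+r^{-p}R(r\y)$, with step size $h_t$ and granularity $\delta'_t=\delta_{N+t}/r\le r2^{-t}\le Cra_t^2$. In the norm $|\cdot|_t$, the gradient of the second summand is at most $Ca_t^q\,ra_t$. By Taylor's theorem, the finite difference error is at most $Ca_t^q\,\delta_t'/a_t$ in the same norm. Both are at most $Ca_t^q\epsilon_t$. Hence
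\[
d_t=-h_t\tfrac nk\bP_{N+t}G+b_t,\qquad |b_t|_t\le C\gamma_t\epsilon_t,
\]
which gives the bound on $d_t$. By the definition of $\M_t$,
\[
\z_{t+1}=\z_t-h_tG(\z_t)+h_t\big(G(\z_t)-G(\y_t)\big)+b_t(\y_t)+\M_{t+1}\big(G(\y_{t+1})-G(\y_t)\big).
\]
View the last three terms as functions of $\y_t$. By (\ref{eq:compose}), each has norm at most $C\gamma_t\epsilon_t$. The Euler estimate finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:track}]
Steps 1--3 concern the auxiliary run on $\widetilde H+R$ started at $\y_0=\omega$. Along the flow $\varphi$ of $-\nabla\widetilde H$,
\begin{align}
\frac d{ds}\log\|\z\|=-\|\z\|^qe^{pU},\qquad \frac d{ds}\frac{\z}{\|\z\|}=-\|\z\|^qe^{pU}\nabla U . \label{eq:polar}
\end{align}

\emph{Step 1: the radius.} By (\ref{eq:polar}), $\frac d{ds}\|\z\|^{-q}=qe^{pU}$. If $\y_t\in A_t$, the term $e_t$ changes $\|\z\|^{-q}$ by $O(h_t\epsilon_t)$. So for small $r$,
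\[
\tfrac q2(\min e^{pU})\,h_t\le\|\z_{t+1}\|^{-q}-\|\z_t\|^{-q}\le2q(\max e^{pU})\,h_t .
\]
These constants do not depend on $K$. Choose $K$ so that summing the inequalities gives $\|\z_{t+1}\|/a_{t+1}\in[2/K,K/2]$. Since $\|\y_{t+1}-\z_{t+1}\|\le C\epsilon_ta_t$, induction shows that $\y_t\in A_t$ for all $t$.

The numbers $\rho_t=-\log\|\z_t\|$ therefore increase from $0$ to $\infty$, with increments at most $Cr^\beta$. Also $\rho_t\le C\log(t+2)$ and $\|\y_t\|\le2$.

\emph{Step 2: dependence on the starting point.} At a unit vector $\omega'$, take $\bu\perp\omega'$ and $\alpha\in\R$, and put $\mu=\langle\nabla U,\bu\rangle$. Differentiating $\widetilde H=\frac1p\exp(p(\log\|\x\|+U))$ twice in the direction $\alpha\omega'+\bu$ gives $e^{pU}$ times
\[
p(\alpha+\mu)^2+\|\bu\|^2-\alpha^2-2\alpha\mu+\nabla^2U[\bu,\bu].
\]
Since $p>2$, this is at least $\alpha^2+\|\bu\|^2+2\alpha\mu+\nabla^2U[\bu,\bu]\ge(1-\lambda)(\alpha^2+\|\bu\|^2)$. Thus $\nabla^2\widetilde H(\z)\succeq(1-\lambda)\|\z\|^qe^{pU}\I$. Comparing with (\ref{eq:polar}),
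\[
\|D\varphi_s(\z)\|\le\big(\|\varphi_s(\z)\|/\|\z\|\big)^{1-\lambda}.
\]
Let a dot denote the derivative with respect to $\omega$ along a unit tangent vector. By Lemma \ref{lem:average}, $\|\dot\y_t\|\le2\|\dot\z_t\|$, and the ratio $\|\dot\z_t\|/\|\z_t\|^{1-\lambda}$ grows by a factor of at most $1+C\gamma_t\epsilon_t$ in one step. By (\ref{eq:sum}),
\begin{align}
\|\dot\y_t\|+\|\dot\z_t\|\le Ca_t^{1-\lambda}. \label{eq:derivative}
\end{align}

\emph{Step 3: the diffeomorphism.} Let $\Phi_\rho$ be the flow of $-\nabla U$ on $\Sph$. By (\ref{eq:polar}), the map
\[
Z(\z)=\Phi_{\log\|\z\|}(\z/\|\z\|)
\]
is constant along $\varphi$. Since $\|\nabla^2U\|\le\lambda$ and $U$ is smooth, the variational equations bound the first and second derivatives of $(\rho,\omega)\mapsto\Phi_\rho(\omega)$ by $Ce^{\lambda|\rho|}$ and $Ce^{2\lambda|\rho|}$. So for $\|\z\|\asymp a_t$,
\[
\|DZ(\z)\|\le Ca_t^{-1-\lambda},\qquad \|D^2Z(\z)\|\le Ca_t^{-2-2\lambda}.
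\]
Put $\zeta_t(\omega)=Z(\z_t)$ and $\w_t=\varphi_{h_t}(\z_t)$. Then $\zeta_0=\mathrm{id}$ and $\zeta_{t+1}-\zeta_t=Z(\w_t+e_t(\y_t))-Z(\w_t)$. By Lemma \ref{lem:average} and (\ref{eq:derivative}),
\[
\|\zeta_{t+1}-\zeta_t\|\le C\gamma_t\epsilon_ta_t^{-\lambda},\qquad \|\dot\zeta_{t+1}-\dot\zeta_t\|\le C\gamma_t\epsilon_ta_t^{-3\lambda}.
\]
As $\beta=4\lambda$, (\ref{eq:sum}) shows that $\zeta_t$ converges in $C^1$ to a map $\zeta$ with $\|\zeta-\mathrm{id}\|_{C^1}\le Cr^\beta$. For small $r$, this map is a diffeomorphism of $\Sph$.

Moreover, $\|\zeta_t-\zeta\|\le Cr^\beta a_t^{3\lambda}$ and $\z_t/\|\z_t\|=\Phi_{\rho_t}(\zeta_t(\omega))$. The map $\Phi_{\rho_t}$ is $Ca_t^{-\lambda}$-Lipschitz. Therefore
\begin{align}
\Big\|\frac{\y_t}{\|\y_t\|}-\Phi_{\rho_t}(\zeta(\omega))\Big\|\le Cr^\beta\quad\text{for all }t. \label{eq:shadow}
\end{align}

\emph{Step 4: the true run.} Let $\widetilde\tau$ be the first $\rho\ge0$ with $F(\Phi_\rho(\zeta(\omega)))\le b$. On $\{F\ge b\}$ we have $\nabla F=pF\nabla U$, so $\widetilde\tau\asymp\tau(\zeta(\omega))$. Let $t^*\le\infty$ be the first $t$ with $\rho_t\ge\widetilde\tau$.

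For $t<t^*$, (\ref{eq:shadow}) and the bound $\delta'_t\le Cra_t^2$ place all query points in the cone where $H=\widetilde H$. So the true and auxiliary runs coincide up to and including time $t^*$. Since $\rho_t\le C\log(t+2)$ and $\|\y_t\|\le2$, this proves (i).

\emph{Step 5: the exit.} Suppose that $t^*<\infty$. Choose $b'>0$ so that $F$ has no critical value in $[-b',b+b']$. By (\ref{eq:shadow}) and $0\le\rho_{t^*}-\widetilde\tau\le Cr^\beta$, the direction of $\y_{t^*}$ lies in $\{F\le b+b'\}$.

From now on $\varphi$ and $\z_t$ refer to $H$. After a time change by the factor $\|\z\|^q/p$, the direction of an orbit of $\varphi$ follows $-\nabla F$, and $(\log\|\z\|)'=-pF$. So from a unit vector with $F\le b+b'$, the flow reaches $\{H\le-c\}$ in bounded time, inside a fixed annulus.

By homogeneity, the orbit of $\y_{t^*}$ reaches $\{H\le-ca_{t^*}^p\}$ within time $CS_{t^*}$, with norm comparable to $a_{t^*}$ on the way. Over the corresponding steps, $a_t\asymp a_{t^*}$ and $\sum\gamma_t\le C$. Put $\bar\y_t=\varphi_{S_t-S_{t^*}}(\y_{t^*})$, and apply Lemma \ref{lem:average} with a larger fixed $K$. As long as $\|\z_t-\bar\y_t\|/a_t$ is small,
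\[
\|\z_{t+1}-\bar\y_{t+1}\|\le(1+C\gamma_t)\|\z_t-\bar\y_t\|+C\gamma_t\epsilon_ta_t .
\]
The initial discrepancy is at most $C\epsilon_{t^*}a_{t^*}$. By induction and Gronwall's inequality, $\|\y_t-\bar\y_t\|\le Cr^\beta a_t$ throughout these steps.

Hence $f(\x_{N+t})\le-c(ra_t)^p$ for some $t$. By (\ref{eq:descent}), the objective can afterwards increase by at most $C\delta_{N+t}^2\le Cr^{2p}4^{-t}\le Cr^p(ra_t)^p$ in total. For small $r$ it stays below a negative constant, which proves (ii).
\end{proof}

\section{Conclusion}

For $\theta>\frac12$, the localization assumption behind the in-expectation rates of SZGD cannot be weakened to boundedness. A single saddle can make the expected error decay arbitrarily slowly while almost every run converges linearly. For polynomials, no fixed number of iterated logarithms gives a valid rate, even in four variables.

Our results are lower bounds. We have not optimized the powers of the logarithms, the constants may be very small, and the saddles are non-generic. We do not treat $\theta\le\frac12$. We also do not know whether every coercive polynomial admits an upper bound $O(1/\log_mt)$ for some $m$.

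\begin{thebibliography}{99}

\bibitem{ab} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116, 2009.

\bibitem{azizian} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations. arXiv:2503.16398.

\bibitem{benaim} M. Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.

\bibitem{ch} B. Choi and P.-K. Hung. Thom's gradient conjecture for nonlinear evolution equations. arXiv:2405.17510.

\bibitem{du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos and A. Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017. arXiv:1705.10412.

\bibitem{fw} Y. Feng and T. Wang. Stochastic zeroth-order gradient and Hessian estimators: variance reduction and refined bias bounds. \emph{Information and Inference} 12, 2023.

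\bibitem{furman} Z. Furman, S. W\"aldchen, Y. Bei and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.

\bibitem{hs} J. Hofbauer and K. Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.

\bibitem{ily} Yu. S. Ilyashenko. \emph{Finiteness Theorems for Limit Cycles}. American Mathematical Society, 1991.

\bibitem{kozak} D. Kozak, C. Molinari, L. Rosasco, L. Tenorio and S. Villa. Zeroth order optimization with orthogonal random directions. arXiv:2107.03941.

\bibitem{kmp} K. Kurdyka, T. Mostowski and A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. \emph{Ann. of Math.} 152, 2000.

\bibitem{lee} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.

\bibitem{loj} S. \Loj. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, 1963.

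\bibitem{mt} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{nagumo} M. Nagumo. \"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen. \emph{Proc. Phys.-Math. Soc. Japan} 24, 1942.

\bibitem{ou} W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: last iterates, high probability, and lower bounds. arXiv:2609.32729.

\bibitem{pemantle} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.

\bibitem{tadic} V. B. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. arXiv:0907.1020.

\bibitem{wf} T. Wang and Y. Feng. Convergence rates of stochastic zeroth-order gradient descent for \Loj{} functions. arXiv:2210.16997.

\bibitem{weissmann} S. Weissmann, S. Klein, W. Azizian and L. D\"oring. Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv:2405.13592.

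\bibitem{zuo} S. Zuo. Notes on worst-case inefficiency of gradient descent even in $\R^2$. arXiv:2008.07513.

\end{thebibliography}

\end{document}
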